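\documentclass[10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}

\def\R{\mathbb{R}} \def\F{\mathbb{F}}
\def\bS{\mathbf{S}} \def\B{\mathbf{B}} \def\bC{\mathbf{C}}
\def\bU{\mathbf{U}} \def\bL{\mathbf{L}} \def\bQ{\mathbf{Q}}
\def\p{\mathbf{p}} \def\q{\mathbf{q}} \def\x{\mathbf{x}}
\def\y{\mathbf{y}} \def\s{\mathbf{s}} \def\f{\mathbf{f}}
\def\e{\mathbf{e}} \def\w{\mathbf{w}} \def\bu{\mathbf{u}}
\def\bv{\mathbf{v}} \def\br{\mathbf{r}} \def\bd{\mathbf{d}}
\def\cP{\mathcal{P}} \def\cN{\mathcal{N}} \def\cG{\mathcal{G}}
\def\cU{\mathcal{U}} \def\cW{\mathcal{W}} \def\cV{\mathcal{V}}
\def\cE{\mathcal{E}} \def\cD{\mathcal{D}}
\DeclareMathOperator{\lcm}{lcm}

\title{Exact Spectral Thresholds for Blind Identification of Multiple Graph Filters}
\author{Claude}
\date{Autonomous unpublished manuscript}

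\begin{document}
\maketitle

\begin{abstract}
This paper determines how many graph frequencies an unknown input must contain for $M$ graph filters of orders $L_1,\dots,L_M$ to be identifiable from their outputs. For filters without a common root, $L_{\max}+L_{\min}-1$ frequencies were known to suffice. We show that each such filter bank has an exact threshold, which is the same for all inputs and all shift operators, diagonalizable or not. For almost every bank it equals the larger of $L_{\max}$ and $\lceil(\sum_m L_m-1)/(M-1)\rceil$. The threshold also singles out one Krylov singular value that determines the worst-case error under noise, up to constants. Exact conditions are then obtained for unknown orders, for outputs observed on different bands, and for a linear decoder facing corrupted frequencies. As a by-product, we determine precisely when two conjectures of Guerrini, Lebreton, and Zappatore on simultaneous rational function reconstruction hold.
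\end{abstract}

\section{Introduction}

Linear diffusion over a network is described by a graph filter, that is, a polynomial in a matrix that encodes the graph \cite{sandryhaila}. When several such processes start from one unknown state, their outputs satisfy linear cross relations in which that state does not appear. The processes can be identified if these relations have only one solution up to scale, and this requires the initial state to excite enough graph frequencies.

Zhu, Iglesias, Marques, and Segarra \cite{zhu} formulated this problem. Their main theorem states that $M$ filters without a common root are identifiable if the number $K$ of excited frequencies is at least $L_{\max}+L_{\min}-1$, where $L_{\max}$ and $L_{\min}$ are the extreme filter orders. They also show that $K$ cannot be smaller than
\begin{equation}\label{E:Kstar}
K^\star:=\max\left\{L_{\max},\left\lceil\frac{T}{M-1}\right\rceil\right\},\quad T:=\sum_{m=1}^M L_m-1.
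\end{equation}
These bounds can differ by a factor close to two. Between them, \cite[Thm.~3]{zhu} provides a rank test that involves both the filters and the values of the frequencies.

The question has relatives in three areas. In blind channel identification, the corresponding bound is due to Xu \emph{et al.} \cite{xu}. For channels of a common length, de Carvalho and Slock \cite{carvalho} refined it to a channel-dependent sufficient condition. Optimal sample sizes for blind calibration are known when the underlying subspace is generic \cite{li}, which does not cover the Vandermonde subspace of a given graph. In algebraic geometry, the generic equal-order case corresponds to the balancedness of the restricted tangent bundle of a general rational curve \cite{ramella}, \cite[Prop.~3.2]{larson}; see also \cite[Lem.~1]{ran} for balanced kernels with unequal degrees. In computer algebra, the problem is called simultaneous rational function reconstruction. Guerrini, Lebreton, and Zappatore \cite{glz20} proved uniqueness at the counting bound for generic residues. They conjectured it for generic rational functions, both without and with errors. The strongest guarantees with errors that we know of \cite{glz21,agl} require more data than conjectured.

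\emph{Contributions and paper organization:} Section~\ref{S:prelim} sets up the problem. Section~\ref{SS:known} replaces the sufficient condition of \cite{zhu} by a necessary and sufficient one, $K\ge\kappa$, where the integer $\kappa$ depends on the filters alone (Theorem~\ref{T:main}). It shows that $\kappa=K^\star$ for almost all filters (Theorem~\ref{T:generic}) and gives matching upper and lower error bounds under noise (Theorem~\ref{T:noise}). The rest of Section~\ref{S:multi} gives exact conditions for unknown orders (Theorem~\ref{T:unknown}), incomplete spectra (Theorem~\ref{T:bands}), and corrupted spectra (Theorem~\ref{T:errors}). Section~\ref{S:single} treats one process observed at several times. Section~\ref{S:examples} contains examples and decides the two conjectures, and Section~\ref{S:concl} concludes.

\emph{Notation:} We write $[M]=\{1,\dots,M\}$, $(t)_+=\max\{t,0\}$, and $\e_m$ for a canonical basis vector. The space of polynomials of degree less than $n$ is $\cP_n$, with $\cP_0=\{0\}$. For $\bQ=(Q_1,\dots,Q_M)$ we set $\cP_{\bQ}=\prod_m\cP_{Q_m}$, and $\bQ+\tau$ adds $\tau$ to every entry. The norm of a polynomial vector is the Euclidean norm of its coefficients. A property is \emph{generic} if it holds outside the zero set of a nonzero polynomial. Over $\R$, it then holds almost surely under any distribution with a density.

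\section{Preliminaries and Problem Formulation}\label{S:prelim}

\subsection{Graph Filters and Spectral Richness}

Let $\bS\in\R^{N\times N}$ be any graph shift operator. A filter of order $L\ge1$ is a matrix $p(\bS)$ with $\deg p=L-1$. Given an input $\x\ne\mathbf 0$, let $\chi$ be the monic polynomial of least degree with $\chi(\bS)\x=\mathbf 0$. Thus $f(\bS)\x=\mathbf 0$ exactly when $\chi$ divides $f$. The \emph{spectral richness} of $\x$ is
\[
K:=\deg\chi=\dim\operatorname{span}\{\x,\bS\x,\bS^2\x,\dots\}.
\]
If $\bS$ is diagonalizable, $K$ counts the distinct eigenvalues present in $\x$, a number denoted by $|\Omega_1|$ in \cite{zhu}.

\subsection{Problem Formulation}

A \emph{bank} is a vector $\p=[p_1,\dots,p_M]^\top$ of $M\ge2$ polynomials with orders $\bL=(L_1,\dots,L_M)$. Its outputs are $\y_m=p_m(\bS)\x$. An \emph{explanation} is any pair $(\q,\hat\x)$, consisting of a polynomial vector and an input, that produces the same outputs. The bank is \emph{identifiable} if every explanation with $\q\in\cP_{\bL}$ has $\q\in\R\p$.

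\begin{problem}
Characterize the triples $(\bS,\x,\p)$ for which $\p$ is identifiable.
\end{problem}

If the $p_m$ share a nonconstant factor $c$, then $(\p/c,c(\bS)\x)$ is a second explanation. We therefore study \emph{coprime} banks, for which there is a polynomial vector $\bu$ with $\bu^\top\p=1$. Generic banks are coprime.

\section{Joint Identification of Multiple Network Processes}\label{S:multi}

\subsection{Known Filter Orders}\label{SS:known}

Let $\cN_{\bQ}$ be the space of all $\q\in\cP_{\bQ}$ that satisfy the cross relations $q_n(\bS)\y_m=q_m(\bS)\y_n$. Equivalently,
\begin{equation}\label{E:cross}
q_np_m-q_mp_n\equiv0 \pmod{\chi}\quad\text{for all } m,n.
\end{equation}
The noiseless estimator of \cite{zhu} computes $\cN_{\bL}$. We first check that it loses no information.

\begin{proposition}\label{P:linear}
A coprime bank is identifiable if and only if $\dim\cN_{\bL}=1$.
\end{proposition}

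\begin{proof}
Filters commute, so every explanation satisfies the cross relations. This proves sufficiency. Conversely, let $\q\in\cN_{\bL}\setminus\R\p$. Multiplying \eqref{E:cross} by $u_m$ and summing over $m$ gives $\q\equiv g\p$ modulo $\chi$, where $g=\bu^\top\q$. For small $\eta\ne0$, the polynomial $1+\eta g$ has an inverse $g'$ modulo $\chi$. Then $(\p+\eta\q,g'(\bS)\x)$ is a second explanation.
\end{proof}

A \emph{syzygy} of $\p$ is a polynomial vector $\s$ with $\s^\top\p=0$. Its \emph{weight} is $\max_m(\deg s_m+L_m)$, where $\deg0=-\infty$. The syzygies form a free $\R[z]$-module of rank $M-1$. Choose a basis of least total weight and collect it in the rows of an $(M-1)\times M$ polynomial matrix $\B$. Denote the row weights by
\[
\kappa_1\le\dots\le\kappa_{M-1}=:\kappa.
\]
This is a minimal basis in the sense of Forney \cite{forney}, with degrees shifted by $\bL$. The properties below are standard for such bases; Appendix~\ref{A:basis} proves them in the form we need.

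\begin{proposition}\label{P:basis}
For a coprime bank, the following hold.\\
i) For every scalar $\lambda$, the matrix $\B(\lambda)$ has full row rank and its null space is spanned by $\p(\lambda)\neq\mathbf 0$.\\
ii) For every integer $\tau\ge0$, the map $\q\mapsto\B\q$ sends $\cP_{\bL+\tau}$ onto $\prod_j\cP_{\kappa_j+\tau}$, with kernel $\cP_{\tau+1}\p$.\\
iii) $\sum_j\kappa_j=T$ and $\kappa\ge L_{\max}$.\\
iv) The entries of $\B\q$ are polynomial combinations of the differences $q_np_m-q_mp_n$, and conversely, with coefficients that do not depend on $\q$.
\end{proposition}

\begin{theorem}\label{T:main}
Let $\p$ be coprime. For every shift operator and every input of spectral richness $K$,
\begin{equation}\label{E:nullity}
\dim\cN_{\bL}=1+\sum_{j=1}^{M-1}(\kappa_j-K)_+ .
\end{equation}
In particular, $\p$ is identifiable if and only if $K\ge\kappa$.
\end{theorem}

\begin{proof}
By Proposition~\ref{P:basis}-iv), a vector $\q\in\cP_{\bL}$ satisfies \eqref{E:cross} exactly when $\chi$ divides every entry of $\B\q$. The multiples of $\chi$ in $\cP_{\kappa_j}$ form a space of dimension $(\kappa_j-K)_+$. By Proposition~\ref{P:basis}-ii), $\cN_{\bL}$ is the preimage of the product of these spaces under a surjection with a one-dimensional kernel. This gives \eqref{E:nullity}, and Proposition~\ref{P:linear} gives the last claim.
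\end{proof}

Hence the outcome of the rank test in \cite[Thm.~3]{zhu} depends on the frequencies only through their number. For equal orders, the sufficiency of $K\ge\kappa$ is the graph counterpart of the condition in \cite{carvalho}, which asks for as many input modes as the channel length plus the shortest equalizer length. Notice also that \eqref{E:nullity} counts the solutions of \eqref{E:cross} for any monic $\chi$ of degree $K\ge0$, and that its proof is valid over any field.

To evaluate $\kappa$ for generic filters, we prove a dimension formula that will also handle unknown orders and incomplete spectra. Let $\F$ be an infinite field, and let $a_1,\dots,a_M$ be monic polynomials of degrees $K_m\ge1$. Set $R=\F[z]/(\lcm_m a_m)$ and $R_m=\F[z]/(a_m)$, with reduction maps $\pi_m:R\to R_m$. Fix units $\omega_m\in R_m$ and integers $0\le Q_m\le K_m$, and put $\ell_m=(Q_m-L_m+1)_+$. For a bank with each $p_m$ coprime to $a_m$, and for $I\subseteq[M]$, define
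\begin{align*}
\cG(\p)&=\{g\in R:\pi_mg\in\omega_mp_m^{-1}\cP_{Q_m}\ \text{for all } m\},\\
\cU_I&=\{g\in R:\pi_mg\in\omega_m\cP_{\ell_m}\ \text{for all } m\in I\}.
\end{align*}
When all $a_m=\chi$ and $\omega_m=1$, relation \eqref{E:cross} says that the ratios $q_m/p_m$ coincide in $R$. In that case $\cG(\p)\cong\cN_{\bQ}$.

\begin{proposition}\label{P:rank}
Every such bank satisfies
\begin{equation}\label{E:nu}
\dim\cG(\p)\ge\nu:=\max_{I\subseteq[M]}\Big\{\dim\cU_I-\sum_{m\notin I}(K_m-Q_m)\Big\},
\end{equation}
and equality holds for generic $\p\in\cP_{\bL}$.
\end{proposition}

\begin{proof}
See Appendix~\ref{A:rank}.
\end{proof}

The moduli, and hence the graph, are arbitrary here. The idea is that $p_m^{-1}\cP_{Q_m}$ has a partial-fraction basis in which each root of $p_m$ can steer a single basis vector. A determinant is linear in that vector, so moving the roots achieves the same rank as moving the vectors freely.

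\begin{theorem}\label{T:generic}
Fix the orders $\bL$ and let $K^\star$ be as in \eqref{E:Kstar}.\\
i) A generic bank has $\kappa=K^\star$. Thus, simultaneously for all $\bS$ and $\x$, it is identifiable if and only if $K\ge K^\star$.\\
ii) The values of $\kappa$ on coprime banks are exactly the integers from $K^\star$ to $L_{\max}+L_{\min}-1$.
\end{theorem}

\begin{proof}
Proposition~\ref{P:basis}-iii) gives $\kappa\ge K^\star$. Apply Proposition~\ref{P:rank} with $a_m=\chi=z^{K^\star}$, $\omega_m=1$, and $\bQ=\bL$. For $I\ne\emptyset$, the space $\cU_I$ consists of the constants. The term with $I=\emptyset$ equals $T+1-(M-1)K^\star\le1$. Hence $\nu=1$, and \eqref{E:nullity} yields i).

For ii), we use the following observation:
\begin{quote}
$(\ast)$ If $\p$ has $M-1$ syzygies of weight at most $k$ that are independent over $\R(z)$, then $\kappa\le k$.
\end{quote}
Indeed, take $\chi=z^k$ and $\q\in\cN_{\bL}$. For each of these syzygies, $\s^\top\q$ is divisible by $\chi$ and has degree less than $k$, so it vanishes. Then $\q$ is a rational multiple of $\p$, whence $\B\q=\mathbf 0$ and $\q\in\R\p$. Now \eqref{E:nullity} gives $\kappa\le k$.

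Number the filters so that $L_1=L_{\min}$ and $L_M=L_{\max}$. Applying $(\ast)$ to $p_1\e_n-p_n\e_1$, $n\ge2$, gives the upper bound. To attain it, take a bank with real roots in which $p_1$ divides $p_2,\dots,p_{M-1}$ and is coprime to $p_M$. The last entry of every syzygy is then divisible by $p_1$. Some row of $\B$ has a nonzero last entry, so $\kappa\ge L_1-1+L_M$.

The banks with simple real roots form an open set. By i), one of them has $\kappa=K^\star$ and has all its roots distinct from each other and from those of the extremal bank. Pass from the extremal bank to this one, up to irrelevant leading coefficients, by replacing one root at a time. All intermediate banks are coprime. When a root $\alpha$ of $p_m$ is replaced by $\beta$, multiply column $m$ of $\B$ by $z-\alpha$ and the other columns by $z-\beta$. The resulting rows are independent syzygies of the new bank, with weights at most $\kappa+1$. By $(\ast)$ and symmetry, each step changes $\kappa$ by at most one, so no value is skipped.
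\end{proof}

The bound of \cite[Thm.~1]{zhu} is therefore the worst value of the threshold. We next consider noisy outputs $\y+\w$, where $\y$ stacks the $\y_m$. Let $\bC(\y)\q$ stack the vectors $q_n(\bS)\y_m-q_m(\bS)\y_n$ for $m<n$. The least-squares estimate $\hat\p$ minimizes $\|\bC(\y+\w)\q\|$ over unit vectors $\q\in\cP_{\bL}$. For symmetric $\bS$ with an orthonormal eigenbasis, this is the estimator of \cite{zhu}. Define
\[
\sigma:=\min\{\|f(\bS)\x\|:f\in\cP_\kappa,\ \|f\|=1\},
\]
the $\kappa$th singular value of $[\x,\bS\x,\dots,\bS^{\kappa-1}\x]$. It is positive exactly when $K\ge\kappa$.

\begin{theorem}\label{T:noise}
Let $\p$ be coprime with $\|\p\|=1$, and let $\rho>0$. There are constants $c,C>0$, depending only on $\p$ and $\rho$, such that the following hold whenever $\|\bS\|_2\le\rho$, $K\ge\kappa$, and $\varepsilon>0$.\\
i) If $\|\w\|\le\varepsilon$, then $\sin\angle(\hat\p,\p)\le C\min\{1,\varepsilon/\sigma\}$.\\
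ii) There are a coprime bank $\p'$ of orders $\bL$ and an input $\x'$ whose outputs lie within $\varepsilon$ of $\y$, although $\sin\angle(\p',\p)\ge c\min\{1,\varepsilon/\sigma\}$.
\end{theorem}

\begin{proof}
See Appendix~\ref{A:noise}.
\end{proof}

By ii), the data $\y$ are compatible with two banks, and every estimator misses one of them by the order of the bound in i). The constants do not depend on $N$, and $\bS$ need not be normal.

\subsection{Unknown Filter Orders}\label{SS:unknown}

Without order information, every factorization $\x=g(\bS)\hat\x$ gives an explanation $(g\p,\hat\x)$, so a parsimony criterion is needed. In \cite{zhu} it is a weighted $\ell_1$ norm. We use the \emph{total order} $\sum_m(\deg q_m+1)$ and show that not knowing the orders only changes $T$ to $T+1$ in \eqref{E:Kstar}.

\begin{theorem}\label{T:unknown}
Fix $\bS$, $\x$, and orders with $L_{\max}\ge2$, and let $\p$ be generic. Every explanation of total order at most $\sum_mL_m$ has $\q\in\R\p$ if and only if
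\begin{equation}\label{E:unknown}
K\ge\max\left\{L_{\max},\left\lceil\frac{T+1}{M-1}\right\rceil\right\}.
\end{equation}
\end{theorem}

\begin{proof}
Generically each $p_m$ is coprime to $\chi$, so no output vanishes. If $K<L_{\max}$, reducing $\p$ modulo $\chi$ lowers the total order. If $\sum_mL_m>(M-1)K$, choose $n$ with $L_n\ge2$ and set $\hat\x=\y_n$ and $q_m=p_mp_n^{-1}\bmod\chi$. This explanation has $q_n=1$ and total order at most $1+(M-1)K$. Hence \eqref{E:unknown} is necessary.

Assume \eqref{E:unknown}. In Proposition~\ref{P:rank}, take $a_m=\chi$ and any units $\omega_m$. We claim that
\begin{equation}\label{E:claim}
\textstyle\sum_mQ_m\le\sum_mL_m\ \text{ and }\ \nu>0\quad\Longrightarrow\quad\bQ=\bL .
\end{equation}
The term with $I=\emptyset$ in \eqref{E:nu} is $\sum_mQ_m-(M-1)K\le0$. So some nonempty $I$ gives a positive term. Since $\dim\cU_I\le\min_{m\in I}\ell_m$, the number $\delta=\min_{m\in I}(Q_m-L_m)$ is nonnegative and
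\begin{align*}
\delta\ge\sum_{m\notin I}(K-Q_m)&\ge\sum_{m\notin I}(K-L_m)+\sum_{m\in I}(Q_m-L_m)\\
&\ge\sum_{m\notin I}(K-L_m)+|I|\delta .
\end{align*}
Therefore $L_m=K$ for all $m\notin I$. As $\sum_mL_m\le(M-1)K$, this requires $|I|\ge2$, and then $\delta=0$. All summands in the first line are nonnegative, so they vanish. This proves \eqref{E:claim}.

There are finitely many $\bQ$ with $0\le Q_m\le K$. For generic $\p$ we thus have $\cN_{\bQ}=\{\mathbf 0\}$ for all such $\bQ\ne\bL$ with $\sum_mQ_m\le\sum_mL_m$, while $\cN_{\bL}=\R\p$ by Theorem~\ref{T:generic}. Take an explanation of total order at most $\sum_mL_m$, and let $\bar\q$ be the remainder of $\q$ modulo $\chi$. Then $\bar\q\ne\mathbf 0$, since otherwise every $q_m$ would be a nonzero multiple of $\chi$ and the total order would exceed $MK$. As $\bar\q$ satisfies \eqref{E:cross}, it must have orders $\bL$ and lie in $\R\p$. The reduction therefore did not lower the total order, so $\q=\bar\q$.
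\end{proof}

The proof also gives a recovery method: test order vectors by increasing sum until $\cN_{\bQ}\ne\{\mathbf 0\}$. This takes at most $(K+1)^M$ rank computations, or at most $K$ if the orders are known to be equal.

\subsection{Incomplete Spectra}

Suppose now that output $m$ is measured through a known filter $b_m$, so that $\y_m=b_m(\bS)p_m(\bS)\x$. Explanations and identifiability refer to this model. Put $a_m=\chi/\gcd(\chi,b_m)$ and $K_m=\deg a_m$. For diagonalizable $\bS$, the roots of $a_m$ are the excited frequencies that sensor $m$ retains. For $I\subseteq[M]$, let $K_I=\deg\lcm_{m\in I}a_m$. Let $c(I)$ count the connected components of the graph on $I$ in which $m$ and $n$ are adjacent when $\gcd(a_m,a_n)\ne1$. We set $K_\emptyset=c(\emptyset)=0$.

\begin{theorem}\label{T:bands}
Fix $\bS$, $\x$, and $b_1,\dots,b_M$. A generic bank is identifiable if and only if:\\
i) $K_m\ge L_m$ for every $m$, and\\
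ii) every $I\subseteq[M]$ satisfies
\begin{equation}\label{E:hall}
\sum_{m\notin I}(K_m-L_m)\ge K_{[M]}-K_I+c(I)-1 .
\end{equation}
If either condition fails, no bank whose entries are coprime to $\chi$ is identifiable.
\end{theorem}

\begin{proof}
If $K_m<L_m$, adding a small multiple of $a_m$ to $p_m$ gives a second explanation. Assume i), let each $p_m$ be coprime to $\chi$, and take $\bQ=\bL$ and $\omega_m=1$. We show that identifiability is equivalent to $\dim\cG(\p)=1$.

Let $(\q,\hat\x)$ be an explanation with $\q\in\cP_{\bL}$, and put $b=\lcm(b_m,b_n)$. Then $(bq_k)(\bS)\hat\x=(bp_k)(\bS)\x$ for $k=m,n$, so $\chi$ divides $b(q_np_m-q_mp_n)$. Since $\chi/\gcd(\chi,b)=\gcd(a_m,a_n)$, the residues $q_m/p_m\in R_m$ are pairwise compatible. By the Chinese remainder theorem, they come from one $g\in\cG(\p)$. If $\dim\cG(\p)=1$, then $g$ is constant, and i) gives $\q=g\p$.

Conversely, let a polynomial $g$ represent a nonconstant element of $\cG(\p)$. For small $\eta\ne0$, let $g'$ invert $1+\eta g$ modulo $\chi$. Choose $\q\in\cP_{\bL}$ with $q_m\equiv(1+\eta g)p_m$ modulo $a_m$. Then $(\q,g'(\bS)\x)$ is an explanation with $\q\notin\R\p$.

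It remains to evaluate $\nu$. An element of $\cU_I$ is constant modulo each $a_m$ with $m\in I$. These constants agree within each component and are otherwise free, and they determine the element modulo $\lcm_{m\in I}a_m$. Hence
\begin{equation}\label{E:UI}
\dim\cU_I=c(I)+K_{[M]}-K_I .
\end{equation}
Thus ii) is equivalent to $\nu\le1$. Since $1\in\cG(\p)$, Proposition~\ref{P:rank} gives both claims.
\end{proof}

\subsection{Corrupted Spectra}

Let $\lambda_1,\dots,\lambda_K$ be distinct real frequencies at which the input has Fourier coefficients $\tilde x_i\ne0$. We observe
\[
\br_i=\tilde x_i\,\p(\lambda_i)+\w_i\in\R^M,\qquad i=1,\dots,K,
\]
where $\w_i=\mathbf 0$ outside an unknown set $\cE$ of size $t$. Given a bound $\tau\ge t$, we use the Welch--Berlekamp linearization as in \cite{kpsw,glz21}. Let $\cD_\tau$ be the space of all $\q\in\cP_{\bL+\tau}$ such that $\q(\lambda_i)$ and $\br_i$ are linearly dependent for every $i$. It contains $\p\prod_{i\in\cE}(z-\lambda_i)$. We say that \emph{decoding succeeds} if $\cD_\tau\subseteq\R[z]\p$. Dividing any nonzero solution by the greatest common divisor of its entries then returns $\p$ up to scale.

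\begin{theorem}\label{T:errors}
Let $\p$ be any coprime bank and let $\tau\ge t$.\\
i) If $K\ge\kappa+\tau+t$, decoding succeeds for all error values. If $K<\kappa+2t$, some data are compatible with both $\p$ and a nonproportional bank of orders $\bL$, each with at most $t$ errors.\\
ii) For any $\cE$ and generic error values, decoding succeeds if and only if
\begin{equation}\label{E:errors}
K\ge\tau+\max\left\{\kappa,\left\lceil\frac{T+t}{M-1}\right\rceil\right\}.
\end{equation}
\end{theorem}

\begin{proof}
See Appendix~\ref{A:errors}.
\end{proof}

For comparison, take $\tau=t$ and $L_1=\dots=L_{M-1}$. Then \cite[Thms.~2.8 and 2.9]{agl} require
\begin{equation}\label{E:old}
K\ge(L_{\max}+L_{\min}-1)+t+\frac{t}{M-1}.
\end{equation}
In \cite[Thm.~3.1]{glz21}, the term in parentheses may be replaced by a bound on the weights of $M-1$ given independent syzygies. By $(\ast)$, both terms are at least $\kappa$, and $\kappa\ge T/(M-1)$. So \eqref{E:errors} never asks for more than either result. The analysis in \cite{agl} also covers repeated evaluation points and gives exponentially small failure probabilities over finite fields, which we do not address.

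\section{Identification of a Single Network Process}\label{S:single}

One process observed at $M$ times corresponds to $p_m=\sum_{l<L_m}h_lz^l$ with $0=L_0<L_1<\dots<L_M$. With $p_0=0$, write $p_m-p_{m-1}=z^{L_{m-1}}d_m$. The increments form a bank $\bd$ of orders $\bar L_m=L_m-L_{m-1}$.

\subsection{Known Filter Orders}

\begin{corollary}\label{C:single}
Let $\bS$ be diagonalizable, let $\bd$ be coprime, and let $K_0$ count the distinct nonzero frequencies of $\x$. The cross relations determine $h_0,\dots,h_{L_M-1}$ up to scale if and only if $K_0\ge\kappa(\bd)$. Generically,
\[
\kappa(\bd)=\max\{\bar L_{\max},\lceil(L_M-1)/(M-1)\rceil\}.
\]
\end{corollary}

\begin{proof}
We have $\chi=\chi_0$ or $\chi=z\chi_0$, where $\chi_0(0)\ne0$ and $\deg\chi_0=K_0$. Let $\q$ be a candidate with increments $\hat\bd$. All filters of one process have the same constant term, so \eqref{E:cross} holds automatically modulo $z$. Moreover, $[\p,\q]=\mathbf A[\bd,\hat\bd]$ for a triangular matrix $\mathbf A$ with diagonal entries $z^{L_{m-1}}$, which is invertible modulo $\chi_0$. Hence the $2\times2$ minors of $[\p,\q]$ vanish modulo $\chi_0$ exactly when those of $[\bd,\hat\bd]$ do. Apply \eqref{E:nullity} and Theorem~\ref{T:generic} to $\bd$ and $\chi_0$.
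\end{proof}

This closes the gap between \cite[Thms.~6 and 7]{zhu}. For non-diagonalizable $\bS$, the generic answer is Theorem~\ref{T:bands} applied to $\bd$ with $b_m=z^{L_{m-1}}$.

\subsection{Unknown Filter Orders}

\begin{corollary}
Fix $\bS$ and $\x$ with $\chi(0)\ne0$ and $K\ge\max\{\bar L_{\max},L_M/(M-1)\}$. For generic coefficients, every single-process explanation with orders $0<\hat L_1<\dots<\hat L_M\le L_M$ has the true orders and, up to scale, the true coefficients.
\end{corollary}

\begin{proof}
There are finitely many candidate order vectors; fix one and put $\hat L_0=0$. Set $a_m=\chi$, $\omega_m=z^{\hat L_{m-1}-L_{m-1}}$, and $Q_m=\min\{\hat L_m-\hat L_{m-1},K\}$. The cross relations for the differences of consecutive outputs show that $g=\omega_m\hat d_m/d_m\in R$ does not depend on $m$, so $g\in\cG(\bd)$. If $g=0$, every $\hat d_m$ is a nonzero multiple of $\chi$, which gives $\hat L_M>MK\ge L_M$. Hence $g\ne0$. Proposition~\ref{P:rank} and \eqref{E:claim}, applied to $\bd$, give $Q_m=\bar L_m$ for all $m$. Since $\hat L_M\le L_M$, the orders are the true ones. Then all $\omega_m=1$, and Theorem~\ref{T:generic} gives $\hat\bd\in\R\bd$.
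\end{proof}

\section{Examples and Consequences}\label{S:examples}

\subsection{Illustration of the Thresholds}

\noindent\emph{Dependence on the filters.} The bank $[z^2,z^2+1,z^2+z]^\top$ has weights $(4,4)$, whereas $[z^2,z^2+1,z^2+2]^\top$ has weights $(3,5)$. Any four frequencies identify the first bank, and no four identify the second.

\vspace{1mm}\noindent\emph{Five filters of order eight.} For this setting, \cite[Fig.~1(a)]{zhu} reports a transition region for $9<K<15$. The coefficients there have a density, so in exact arithmetic the recovery probability jumps from zero to one at $K^\star=10$. Failures with ten or more distinct frequencies are thus not failures of identifiability. By Theorem~\ref{T:unknown}, ten frequencies also suffice when the orders are unknown. With $K=25$, Theorem~\ref{T:errors} corrects $12$ generically corrupted frequencies, while \eqref{E:old} allows $8$.

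\vspace{1mm}\noindent\emph{Overlapping bands.} Split $3k$ frequencies into three bands of size $k$, and let each of three outputs miss a different band. For filters of order $L$, Theorem~\ref{T:bands} reduces to $k\ge L$. Applying \cite[Thm.~1]{zhu} to each pair of outputs on their shared band would require $k\ge2L-1$.

\subsection{Simultaneous Rational Function Reconstruction}

We restate the two conjectures of \cite{glz20} in our notation. They concern the fractions $p_m/p_M$, $m<M$, over any field, and use the same notion of genericity as we do. \emph{Uniqueness} means that all solutions are proportional over the field of rational functions.

In the first problem, we are given moduli $a_m$ of degrees $K_m>L_m$ for $m<M$, with $L_M<\max_mK_m$. We seek $\q\in\cP_{\bL}$ with $q_m\equiv q_Mp_m/p_M$ modulo $a_m$. Conjecture~2.5 of \cite{glz20} asserts uniqueness for generic $\p$ when
\begin{equation}\label{E:c1}
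\textstyle\sum_{m<M}(K_m-L_m)=L_M-1 .
\end{equation}
In the second problem, $L_1=\dots=L_{M-1}$ and the fractions are evaluated at $K$ points, at most $\tau$ of which are erroneous. The solution space is $\cD_\tau$, with $\tilde x_i=1/p_M(\lambda_i)$ and errors whose last entry is zero. Conjecture~2.9 of \cite{glz20} asserts uniqueness for generic $\p$ and generic errors when
\begin{equation}\label{E:c2}
K=L_1+\tau+(L_M+\tau-1)/(M-1).
\end{equation}

\begin{corollary}
i) Under \eqref{E:c1}, generic uniqueness holds if and only if
\begin{equation}\label{E:c3}
\sum_{m\in I}(K_m-L_m)\le K_I-1\quad\text{for all }\emptyset\ne I\subseteq[M-1].
\end{equation}
In particular, the first conjecture is true for equal moduli and false in general.\\
ii) Under \eqref{E:c2}, generic uniqueness holds if and only if $K\ge L_M+\tau$.
\end{corollary}

\begin{proof}
Ranks do not change under field extension, and the minors that witness genericity have coefficients in the base field. We may therefore work over an infinite field, where the proofs of Theorems~\ref{T:generic}-i) and \ref{T:errors}-ii) apply unchanged.

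For i), a generic $\p$ is coprime and has exact orders $\bL$, so uniqueness means that the solution space is one-dimensional. Put $a_M=\lcm_{m<M}a_m$, $\bQ=\bL$, and $\omega_m=1$. The map $\q\mapsto q_M/p_M$ identifies the solution space with $\cG(\p)$. By Proposition~\ref{P:rank} and \eqref{E:UI}, generic uniqueness is equivalent to \eqref{E:hall}. That inequality is automatic if $M\in I$. Otherwise, by \eqref{E:c1}, it reads $\sum_{m\in I}(K_m-L_m)\le K_I-c(I)$. Both sides are additive over components, so these inequalities are equivalent to \eqref{E:c3}.

For equal moduli, the left side of \eqref{E:c3} is at most $L_M-1\le K_I-1$. For a counterexample, take $\bL=(1,1,4,4)$, $a_1=a_2$ of degree $2$, and $a_3$ of degree $5$. Then \eqref{E:c1} holds, but \eqref{E:c3} fails for $I=\{1,2\}$.

For ii), since $p_M(\lambda_i)\ne0$, the matrix $\B(\lambda_i)$ remains surjective on vectors with last entry zero. This is the only property of the error space used in Appendix~\ref{A:errors}. With $\kappa=K^\star$ and \eqref{E:c2}, condition \eqref{E:errors} reduces to $K\ge L_M+\tau$.
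\end{proof}

The restriction in ii) only excludes the case in which $\e_M\prod_i(z-\lambda_i)$ is a solution regardless of the data.

\section{Conclusions}\label{S:concl}

A coprime bank of graph filters is identifiable exactly when the spectral richness of the input reaches the largest weight in a minimal basis of its syzygies. Generically this is the counting bound, on every graph. The same integer governs noise sensitivity and error correction, and a single dimension formula settles the generic problem with unknown orders or incomplete spectra. Questions left open include: i) explicit values for the constants in Theorem~\ref{T:noise}; ii) reaching \eqref{E:unknown} with a cost polynomial in $M$; and iii) exact thresholds for outputs sampled on subsets of the nodes.

\appendices

\section{Proof of Proposition~\ref{P:basis}}\label{A:basis}

Every polynomial vector $\s$ is the sum of the syzygy $\s-(\s^\top\p)\bu$ and a multiple of $\bu$. Hence the square matrix $\bU$ with first row $\bu^\top$ and remaining rows $\B$ has a polynomial inverse, and $\bU\p=\e_1$. Evaluating at $\lambda$ gives i). It also follows that $\B$ is surjective on polynomial vectors, with kernel $\R[z]\p$. This identifies the kernel in ii).

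Let $\B^\circ$ be the constant matrix whose $(j,m)$ entry is the coefficient of $z^{\kappa_j-L_m}$ in $[\B]_{jm}$. Its rows are independent. Otherwise, take a dependence with coefficients $c_j$, and let $k$ be the largest index with $c_k\ne0$. Replacing row $\B_k$ by $\sum_{j\le k}c_jz^{\kappa_k-\kappa_j}\B_j$ would give a basis of smaller total weight.

For $n\ge0$ and $\q\in\cP_{\bL+n}$, let $\q^\circ$ collect the coefficients of $z^{L_m+n-1}$ in the $q_m$. Then $(\B\q)_j\in\cP_{\kappa_j+n}$, and its coefficient of $z^{\kappa_j+n-1}$ is $(\B^\circ\q^\circ)_j$. In particular, the null space of $\B^\circ$ is spanned by the vector $\p^\circ$ of leading coefficients of $\p$.

Given $\f\in\prod_j\cP_{\kappa_j+\tau}$, choose a preimage $\q\in\cP_{\bL+n}$ with $n\ge\tau$ as small as possible. If $n>\tau$, then $\B^\circ\q^\circ=\mathbf 0$, so $\q^\circ=c\p^\circ$. But then $\q-cz^n\p$ is a preimage in $\cP_{\bL+n-1}$. Hence $n=\tau$, which proves ii).

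Comparing dimensions at $\tau=0$ gives $\sum_j\kappa_j=T$. Each $p_m\e_n-p_n\e_m$ is a syzygy and thus a combination of the rows of $\B$. So no column of $\B$ vanishes, which gives $\kappa\ge L_{\max}$, and one half of iv) follows as well. The other half is the identity
\[
\s^\top\q=\sum_{m,n}u_ms_n(q_np_m-q_mp_n),
\]
valid for every syzygy $\s$. \qed

\section{Proof of Proposition~\ref{P:rank}}\label{A:rank}

The space $\omega_mp_m^{-1}\cP_{Q_m}$ contains $\omega_m\cP_{\ell_m}$ and has codimension $r_m:=K_m-Q_m$ in $R_m$. Within $\cU_I$, membership in $\cG(\p)$ therefore imposes at most $\sum_{m\notin I}r_m$ linear conditions. This proves $\dim\cG(\p)\ge\nu$.

Next, $\cG(\p)$ is isomorphic to the kernel of the map $(g,\q)\mapsto(p_m\pi_mg-\omega_mq_m)_m$ on $R\times\cP_{\bQ}$. The matrix of this map is polynomial in the coefficients of $\p$. If one bank has $\dim\cG(\p)\le\nu$, a nonzero minor shows that generic banks do too. We construct such a bank in two steps.

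\vspace{1mm}\noindent\emph{Step 1: Unstructured subspaces.} We use Rado's theorem in its deficiency form \cite{rado,perfect}. Given subspaces $\cW_1,\dots,\cW_M$ of a finite-dimensional space, one can choose $r_m$ vectors from each $\cW_m$ so that all chosen vectors together span a space of dimension
\[
\min_{I\subseteq[M]}\Big\{\dim\sum_{m\in I}\cW_m+\sum_{m\notin I}r_m\Big\}.
\]
Let $\cW_m$ be the annihilator of $\cU_{\{m\}}$ in the dual of $R$. Then $\sum_{m\in I}\cW_m$ is the annihilator of $\cU_I$, so the minimum equals $\dim R-\nu$.

Since $\dim\cW_m=K_m-\ell_m\ge r_m$, the vectors chosen from $\cW_m$ lie in some $r_m$-dimensional subspace of $\cW_m$. The functionals in this subspace factor through $\pi_m$. They cut out a $Q_m$-dimensional subspace $\cV_m\subseteq R_m$ that contains $\omega_m\cP_{\ell_m}$. By construction,
\[
\dim\{g\in R:\pi_mg\in\cV_m\text{ for all }m\}\le\nu .
\]

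\noindent\emph{Step 2: Realization by filters.} Put $n_m=Q_m-\ell_m=\min\{Q_m,L_m-1\}$. Complete a basis of $\omega_m\cP_{\ell_m}$ to a basis of $\cV_m$ with vectors $v_{m1},\dots,v_{mn_m}$. Consider the linear map
\[
\Phi:(g,(f_m),(c_{mj}))\mapsto\Big(\pi_mg-\omega_mf_m-\sum_jc_{mj}v_{mj}\Big)_m,
\]
where $g\in R$, $f_m\in\cP_{\ell_m}$, and $c_{mj}\in\F$. Its kernel has dimension at most $\nu$. Fix a nonzero minor of size $\operatorname{rank}\Phi$. Each $v_{mj}$ occupies one column, so this minor is a linear or constant function of $v_{mj}\in R_m$.

Choose a monic $\theta_m$ of degree $L_m-1-n_m$ that is coprime to $a_m$. Notice that $\theta_m=1$ whenever $\ell_m>0$. For any $K_m$ distinct scalars $\alpha$ that are not roots of $a_m$, the elements $(z-\alpha)^{-1}$ form a basis of $R_m$. Indeed, clearing denominators in a linear relation gives a multiple of $a_m$ of degree less than $K_m$. This polynomial is zero, and evaluating it at each $\alpha$ shows that the relation is trivial. Consequently, the elements
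\[
\omega_m\theta_m^{-1}(z-\alpha)^{-1}
\]
span $R_m$, even if finitely many values of $\alpha$ are excluded.

A nonzero linear function cannot vanish on a spanning set. We can thus replace the $v_{mj}$, one at a time, by elements $\omega_m\theta_m^{-1}(z-\alpha_{mj})^{-1}$ with distinct $\alpha_{mj}$, while keeping the minor nonzero. The kernel of the resulting map still has dimension at most $\nu$.

Define $p_m=\theta_m\prod_j(z-\alpha_{mj})$, which has order $L_m$ and is coprime to $a_m$. By partial fractions, $\omega_m\cP_{\ell_m}$ and the new $v_{mj}$ together span $\omega_mp_m^{-1}\cP_{Q_m}$. Hence $\cG(\p)$ is the projection of that kernel onto $R$, and $\dim\cG(\p)\le\nu$. \qed

\section{Proof of Theorem~\ref{T:noise}}\label{A:noise}

All constants below, including those hidden in $\asymp$, depend only on $\p$ and $\rho$. We repeatedly use $\|f(\bS)\|_2\le\sum_l|f_l|\rho^l$ for $f=\sum_lf_lz^l$. Let $\gamma$ be the minimum of $\|\bC(\y)\q\|$ over unit vectors $\q\in\cP_{\bL}$ orthogonal to $\p$. With $\f=\B\q$, Proposition~\ref{P:basis}-iv) gives
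\[
\|\bC(\y)\q\|^2\asymp\sum_j\|f_j(\bS)\x\|^2 .
\]
By Proposition~\ref{P:basis}-ii), $\B$ is an isomorphism from $\p^\perp$ to $\prod_j\cP_{\kappa_j}$, so $\|\f\|\asymp\|\q\|$. The minimum of the right side over unit vectors $\f$ is $\sigma^2$, because $\cP_{\kappa_j}\subseteq\cP_\kappa$ with equality for $j=M-1$. Hence $\gamma\asymp\sigma$.

\vspace{1mm}\noindent\emph{Upper bound.} The map $\bC$ is linear in the outputs, $\bC(\y)\p=\mathbf 0$, and $\|\bC(\w)\|_2\le C_1\varepsilon$. By the optimality of $\hat\p$,
\begin{align*}
\gamma\sin\angle(\hat\p,\p)&\le\|\bC(\y)\hat\p\|\\
&\le\|\bC(\y+\w)\p\|+\|\bC(\w)\hat\p\|\le2C_1\varepsilon .
\end{align*}
Since a sine is at most one, i) follows.

\vspace{1mm}\noindent\emph{Lower bound.} Put $k=2L_{\max}$. The map $\bv\mapsto\bv^\top\p$ from $\prod_m\cP_{k-L_m+1}$ to $\cP_k$ is onto. To represent $f\in\cP_k$, start from $\bv=f\bu$, reduce $v_2,\dots,v_M$ modulo $p_1$, and absorb the quotients into $v_1$; the equation $\bv^\top\p=f$ then bounds $\deg v_1$. Surjectivity persists under small perturbations, with a uniformly bounded right inverse. So there is $\eta_0\in(0,1]$ such that every $\p'\in\cP_{\bL}$ within $\eta_0$ of $\p$ has orders $\bL$ and satisfies $\bv^\top\p'=1$ for some $\bv$ of bounded degree and norm.

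Let $\q$ attain $\gamma$. For $0<\eta\le\eta_0$, set $\p'=\p+\eta\q$ and $\x'=\sum_nv_n(\bS)\y_n$. Then
\[
\y_m-p'_m(\bS)\x'=\sum_nv_n(\bS)\big(p'_n(\bS)\y_m-p'_m(\bS)\y_n\big).
\]
The outputs of $(\p',\x')$ are therefore within $C_2\|\bC(\y)\p'\|=C_2\eta\gamma$ of $\y$. Take $\eta=\min\{\eta_0,\varepsilon/(C_2\gamma)\}$. Since $\sin\angle(\p',\p)\ge\eta/\sqrt2$, ii) follows. \qed

\section{Proof of Theorem~\ref{T:errors}}\label{A:errors}

\noindent\emph{Part i).} If $\q\in\cD_\tau$, then $\B\q$ vanishes at the $K-t$ uncorrupted frequencies. Its entries have degree less than $\kappa+\tau\le K-t$. Hence $\B\q=\mathbf 0$ and $\q\in\R[z]\p$.

If $K<\kappa+2t$, select $(K-2t)_+<\kappa$ frequencies. By Proposition~\ref{P:basis}-ii), there is $\q\in\cP_{\bL}$ such that $\B\q$ is nonzero but vanishes at all of them. For small $\eta\ne0$, the bank $\p'=\p+\eta\q$ has orders $\bL$, and $\p'(\lambda_i)$ is a nonzero multiple of $\p(\lambda_i)$ at each selected frequency. Split the other frequencies into two sets of size at most $t$. Put $\br_i=\p'(\lambda_i)$ on the second set and $\br_i=\tilde x_i\p(\lambda_i)$ elsewhere. Both banks fit these data with at most $t$ errors.

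\vspace{1mm}\noindent\emph{Part ii).} For $i\in\cE$, put $\bv_i=\B(\lambda_i)\br_i=\B(\lambda_i)\w_i$. By Proposition~\ref{P:basis}-i), these vectors can take arbitrary values, and they are generically nonzero. Consider the following system in $\f\in\prod_j\cP_{\kappa_j+\tau}$ and scalars $(c_i)_{i\in\cE}$:
\begin{equation}\label{E:sys}
\f(\lambda_i)=\mathbf 0\ \ (i\notin\cE),\qquad\f(\lambda_i)=c_i\bv_i\ \ (i\in\cE).
\end{equation}
We claim that, when all $\bv_i\ne\mathbf 0$, decoding succeeds exactly when \eqref{E:sys} has only the zero solution.

If $\q\in\cD_\tau$, then $\q(\lambda_i)=c_i\br_i$ for some scalars $c_i$, so $\f=\B\q$ solves \eqref{E:sys}. If this forces $\f=\mathbf 0$, then $\q\in\R[z]\p$. Conversely, a nonzero solution has $\f\ne\mathbf 0$, and $\f=\B\q$ for some $\q\in\cP_{\bL+\tau}$. For $i\notin\cE$, the vector $\q(\lambda_i)$ is a multiple of $\p(\lambda_i)$. For $i\in\cE$, we have $\q(\lambda_i)-c_i\br_i=\beta_i\p(\lambda_i)$ for some $\beta_i$. Let $\beta\in\cP_t$ interpolate these values. Then $\q-\beta\p$ lies in $\cD_\tau$ but not in $\R[z]\p$. This proves the claim.

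System \eqref{E:sys} has $T+(M-1)\tau+t$ unknowns and $(M-1)K$ equations. If $K<\kappa+\tau$, it also has the solution $\f=\e_{M-1}\prod_i(z-\lambda_i)$ with all $c_i=0$. So \eqref{E:errors} is necessary.

For sufficiency, we use the coordinate-wise errors of \cite{bky,glz21}, now taken in the coordinates given by $\B$. Under \eqref{E:errors}, the integers $K-\tau-\kappa_j$ are nonnegative and sum to at least $t$. Partition $\cE$ into sets $\cE_j$ with $|\cE_j|\le K-\tau-\kappa_j$, and choose errors with $\bv_i=\e_j$ for $i\in\cE_j$. In any solution of \eqref{E:sys}, $f_j$ then has at least $K-|\cE_j|\ge\kappa_j+\tau$ roots. Hence $\f=\mathbf 0$ and all $c_i=0$. Some maximal minor of the system is thus a nonzero polynomial in the errors, and decoding succeeds generically. \qed

\end{document}
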